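# Pilot-Free Bootstrap Bandwidth Selection for the Smoothed Peterson Estimator: The 24/35 Rule

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Bootstrap bandwidth selectors usually resample from a smooth pilot estimate. We show that the two-bandwidth smoothed Peterson estimator of a survival function needs no pilot. The densities are only assumed bounded, the mean integrated squared error (MISE) is taken over a compact interval inside the range of follow-up, and two bandwidths of comparable size are chosen from a grid.

Efron's censored bootstrap selects bandwidths at which the MISE is eventually below that of the Kaplan-Meier estimator. If the resample size is cut to a fraction of the sample size that depends only on the kernel, 24/35 for the Epanechnikov kernel, the best improvement on the grid is asymptotically recovered in full. This holds whenever the squared bias follows a power law, and then no other fraction works. For arbitrary bounded densities and a fixed grid, it holds for almost all sample sizes in the sense of logarithmic density. In contrast, the smoothed bootstrap with vanishing pilots of size at least $n^{-1/3}$ loses to Kaplan-Meier for exponential lifetimes. Finally, a randomized closed-form version of the selector beats Kaplan-Meier in actual risk for large samples.

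*Keywords and phrases:* Censoring, Bootstrap, Resample Size, Second-Order Efficiency

*AMS Classification:* 62G09, 62G20, 62N02

## 1 Introduction

Peterson [15] wrote the Kaplan-Meier estimator (KME) as the exponential of an integrated ratio of empirical subsurvival functions. Berg and Suaray [4] smoothed the numerator and the denominator of this ratio with separate bandwidths. They chose one by a reference rule and the other by the smoothed bootstrap of González-Manteiga et al. [12], which needs two further, pilot, bandwidths. They left the mean squared error of their estimator open.

We ask whether the pilots can be dropped, so that Efron's original censored bootstrap [9] chooses both bandwidths. In density estimation such a plan fails, because the unsmoothed bootstrap does not reproduce the bias. Hall's remedy [13] takes resamples of size $o(n)$, but it still needs an auxiliary bandwidth and a rescaling by an assumed rate. For the survival function the answer is different. The error that Efron's bootstrap makes in the squared bias is asymptotically a fixed multiple of the variance saved by smoothing. The multiple is less than one and depends only on the kernel. The selector therefore errs on the safe side, and a fixed change of the resample size removes the error.

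The second-order gain from smoothing goes back to Azzalini [2] and Reiss [16]. See [10] for censored data and [8] for exact formulas with complete data. The closest earlier result is that of Bowman, Hall and Prvan [6], who proved second-order optimality of cross-validation for complete data from a smooth distribution. Also for complete data, Altman and Léger [1] explained the failure of an earlier criterion, Tenreiro [18] analyzed plug-in rules, and Golubev and Levit [11] studied second-order adaptive smoothing. Selectors for the directly smoothed KME appear in [3, 19]. The results below cover censoring, a nonlinear estimator with two bandwidths, and densities with no smoothness. Boundedness of the density is also the condition in Stone's theorem [17] on density estimation; see [14] for censored density estimation. We know of no earlier result on the resampling fraction, even for complete data.

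Section 2 fixes notation. Section 3 expands the MISE, and Section 4 gives the main results on the bootstrap. Section 5 treats the constants, the smoothed bootstrap, and the risk of the data-driven estimator. The proofs are in the appendices.

## 2 Notation and Preliminaries

The lifetimes $X_i$ and censoring times $Y_i$ are independent positive i.i.d. sequences with survival functions $S$ and $H$. We observe $W_i=(Z_i,\Delta_i)$, $i\le n$, where $Z_i=\min(X_i,Y_i)$ and $\Delta_i=1_{[X_i\le Y_i]}$. Let $P$ be the law of $W_i$, $P_n$ the empirical law, and $\hat S_n$ the KME. Put $G=SH$, $\Lambda=-\log S$ and $\lambda=\Lambda'$.

Fix $\tau$ with $G(\tau)>0$ and $S(\tau)<1$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[0,\tau]$. We assume throughout:

(D) $X$ and $Y$ have bounded densities $f_X$ and $f_Y$, extended by zero to the negative axis. We allow $Y$ to have mass at $+\infty$.

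(K) $K$ is a bounded symmetric probability density supported on $[-1,1]$.

Write $K_a(u)=K(u/a)/a$ and $\bar K(u)=\int_u^\infty K$, and set
$$\psi=2\int_0^1\bar K(1-\bar K),\qquad \kappa=2\int_0^1\bar K^2,\qquad V=\int_0^\tau\frac{f_X}{H}=\int_0^\tau\frac{S^2}{G}\,d\Lambda .$$
Since $\bar K\le1/2$ on $[0,1]$, we have $0<\kappa<\psi$.

Fix $L\ge1$. Bandwidth pairs $h=(h_1,h_2)$ range over
$$\mathcal R_n=\{h:\ n^{-1}\le h_1\le n^{-1/4},\ L^{-1}\le h_2/h_1\le L\},$$
and $h=0$ stands for the KME. The nonrandom set of candidates $\mathcal H_n$ always satisfies:

(H1) $\mathcal H_n$ consists of $0$ and at most polynomially many points of $\mathcal R_n$.

(H2) Every sequence in $\mathcal R_n$ with $nh_1\to\infty$ is asymptotically equivalent, in each coordinate, to a sequence in $\mathcal H_n$.

We speak of a *fixed grid* if $\mathcal H_n\setminus\{0\}$ is the intersection of $\mathcal R_n$ with a set that does not depend on $n$. The pairs $(1/i,1/j)$ give an example.

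## 3 The MISE of the Smooth Estimator

### 3.1 The Estimator

Put $\breve S_0=\hat S_n$. For $h\ne0$ put, with $0/0=0$,
$$\breve S_h(x)=\exp\left\{-\int_{-\infty}^x\frac{\sum_j\Delta_jK_{h_1}(v-Z_j)}{\sum_j\bar K((v-Z_j)/h_2)}\,dv\right\}.\tag{3.1}$$
In [4] the integral starts at $0$. The two versions agree unless a death occurs before time $h_1$. We keep the kernel mass to the left of the origin because discarding it creates a bias of order $h_1$ at every $x$ when $f_X(0+)>0$.

Let $S_h$ be (3.1) with both sums replaced by their expectations, and let $B(h)=\|S_h-S\|^2$. The gain over the KME is
$$\Gamma_n(h)=E\|\hat S_n-S\|^2-E\|\breve S_h-S\|^2 .$$

### 3.2 The Gain from Smoothing

**Theorem 1.** *Uniformly on $\mathcal R_n$, we have $B(h)=o(h_1^2)$ and*
$$\Gamma_n(h)=\{\psi V+o(1)\}\frac{h_1}{n}-B(h)+O(n^{-2}).$$

For $t>0$ define the benchmark
$$M_n(t)=\max_{h\in\mathcal H_n}\{t\psi Vh_1/n-B(h)\}.$$
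Letting $nh_1\to\infty$ slowly and using $B(h)=o(h_1^2)$, we find
$$n^2M_n(t)\to\infty\quad\text{for every }t>0.\tag{3.2}$$
In particular $n^2\max_{\mathcal H_n}\Gamma_n\to\infty$.

Some statements use the following power law.

(R) As $h_1\to0$, $B(h)=h_1^\gamma\{\beta(h_2/h_1)+o(1)\}$ uniformly in $h_2/h_1\in[1/L,L]$. Here $2<\gamma\le4$ and $\beta$ is positive and continuous.

**Proposition 1.** *(a) If $f_X$ and $f_Y$ are continuously differentiable on the line, then (R) holds with $\gamma=4$.*

*(b) If $f_X$ is piecewise Lipschitz with finitely many pieces and has a jump in $[0,\tau)$, then (R) holds with $\gamma=3$.*

Part (a) covers the lognormal model of [4]. Part (b) covers exponential and piecewise exponential lifetimes.

## 4 Bootstrapping the MISE Without a Pilot

The procedure has one input, the resample size $m$.

**Step 1:** Draw $m$ pairs with replacement from $W_1,\dots,W_n$.

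**Step 2:** Compute $\breve S_h^*$ from the resample.

**Step 3:** Put $\mathrm{MISE}_m^*(h)=E^*\|\breve S_h^*-\hat S_n\|^2$, where $E^*$ is the exact expectation given the data.

**Step 4:** Minimize over $\mathcal H_n$, and use the minimizer on the full sample without rescaling.

For $m=n$ this is Efron's censored bootstrap. We also consider the closed-form criterion
$$C_m(h)=\|\breve S_h-\hat S_n\|^2-\frac{\psi\hat Vh_1}{m},\qquad \hat V=n\sum_{x\le\tau}\{\hat S_n(x-)-\hat S_n(x)\}^2 .$$
It is a risk estimate of Mallows type, in the spirit of [6], and requires no simulation.

Suppose that $m/n\to c\in(0,\infty)$, and put
$$\theta=\frac1c-\frac\kappa\psi,\qquad c_K=\frac{\psi}{\psi+\kappa}.$$
Then $\theta=1$ exactly when $c=c_K$, and $0<\theta<1$ when $c=1$.

**Theorem 2.** *Almost surely, uniformly on $\mathcal H_n$, each of $\mathrm{MISE}^*_m(h)-\mathrm{MISE}^*_m(0)$ and $C_m(h)$ equals*
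$$\{1+o(1)\}B(h)-\{\theta+o(1)\}\frac{\psi Vh_1}{n}+O(h_1^{1/2}n^{-3/2}).$$

The mechanism is as follows. The bootstrap population $\hat S_n$ is a step function, and rounding its steps adds $\kappa Vh_1/n$ to the squared bias. Smoothing a resample saves $\psi Vh_1/m$ in variance. The unknown distributions enter both terms only through $V$.

Let $\hat h$ minimize either criterion over $\mathcal H_n$, and let $h^\circ$ maximize $\Gamma_n$ there. Ratios of MISEs cannot detect a second-order improvement, so we measure the share of the best gain that is recovered:
$$\mathrm{eff}_n=\Gamma_n(\hat h)/\Gamma_n(h^\circ).$$

**Theorem 3.** *The following hold almost surely.*

*(i) Let $0<\theta<1$, as is the case for $m=n$. For each $t\in(0,\theta)$, $\Gamma_n(\hat h)\ge M_n(t)$ for all large $n$. Hence $n^2\Gamma_n(\hat h)\to+\infty$.*

*(ii) Let $c=c_K$. Then $\mathrm{eff}_n\to1$ along every set of $n$ on which $M_n(2)/M_n(1)$ is bounded. For a fixed grid and any $\epsilon>0$, the set $\{n:\mathrm{eff}_n<1-\epsilon\}$ has logarithmic density zero.*

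*(iii) If (R) holds and $\theta\ge0$, then*
$$\frac{\hat h_1}{h_1^\circ}\to\theta^{1/(\gamma-1)},\qquad \mathrm{eff}_n\to\theta^{1/(\gamma-1)}\,\frac{\gamma-\theta}{\gamma-1}.$$
*If $\theta>0$, then also $\beta(\hat h_2/\hat h_1)\to\min\beta$.*

*(iv) If $\theta<0$, then $\hat h_1=O(1/n)$ and $\mathrm{eff}_n\to0$.*

*In particular, under (R), $\mathrm{eff}_n\to1$ if and only if $c=c_K$.*

Here a set of integers has logarithmic density zero if the sum of $1/n$ over its members $n\le N$ is $o(\log N)$.

## 5 Performance

### 5.1 The Resample Size

Table 1 lists the constants for three kernels. The last two columns are limits from Theorem 3(iii).

**Table 1:** The optimal fraction $c_K$, and the share of the best gain recovered with $m=n$.

| Kernel | $\psi$ | $\kappa$ | $c_K$ | $\gamma=4$ | $\gamma=3$ |
|---|---|---|---|---|---|
| Uniform | 1/3 | 1/6 | **2/3** | .926 | .884 |
| Epanechnikov | 9/35 | 33/280 | **24/35** | .940 | .905 |
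| Biweight | 50/231 | 355/3696 | **160/231** | .944 | .911 |

Take the Epanechnikov kernel and $\gamma=4$. For $c<24/107$ the selected bandwidths are worse than no smoothing. At $c=24/35$ they are optimal, and at $c=1$ they recover 94% of the gain. For $c>24/11$ they collapse to order $1/n$.

### 5.2 Comparison with the Smoothed Bootstrap

The resampling plan of [12, 4] draws $n$ lifetimes from $\hat S_n\star K_{g_1}$ and $n$ censoring times from $\hat H_n\star K_{g_2}$, where $\hat H_n$ is the KME of $H$. We take its MISE about the resampled survival function $\hat S_n\star K_{g_1}$.

**Proposition 2.** *Let $f_X$ be as in Proposition 1(b). Let $K$ be absolutely continuous on the line, with $K'$ of bounded variation. Let the nonrandom pilots $g_1,g_2\ge n^{-1/3}$ tend to zero. If $\hat h$ minimizes the smoothed bootstrap MISE over $\mathcal H_n$, then $\mathrm{eff}_n\to-\infty$ in probability.*

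The pilot hides the jump of the density, and the selector oversmooths.

### 5.3 Risk of the Data-Driven Estimator

Theorem 3 follows the usual practice of evaluating the MISE curve at the selected bandwidth. This ignores the dependence between the bandwidth and the estimation error, which could matter at second order. We can account for that dependence when the resample size is slightly randomized. Assume in addition:

(H3) For $u\ge1$, at most $C(1+\log u)^3$ candidates have $nh_1\le u$.

The pairs $(e^{\sqrt i}/n,e^{\sqrt j}/n)$ in $\mathcal R_n$, together with $0$, satisfy (H1)–(H3).

Fix $0<\theta_1<\theta_2<1$. Let $q$ be the density on $(\theta_1,\theta_2)$ proportional to $\exp[-1/\{(t-\theta_1)(\theta_2-t)\}]$. For each candidate draw $\theta_h$ from $q$, independently of everything else, and put $m_h=n/(\theta_h+\kappa/\psi)$. Let $\tilde h$ minimize $C_{m_h}(h)$.

**Theorem 4.** *Assume (H3). For each $t\in(0,\theta_1)$ and all large $n$,*
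$$E\|\hat S_n-S\|^2-E\|\breve S_{\tilde h}-S\|^2\ \ge\ M_n(t)\ >\ 0 .$$

**Remark 1.** By Jensen's inequality the same bound holds for the average of $\breve S_{\tilde h}$ over the $\theta_h$, which is a nonrandomized estimator. Under (R), $M_n(t)/\Gamma_n(h^\circ)\to t^{\gamma/(\gamma-1)}$, so any share below one of the best gain is attainable in actual risk. We have not proved Theorem 4 for the selector $\hat h$ of Section 4.

## A Proofs of Theorem 1 and Proposition 1

Throughout, $n$ is large and constants do not depend on $n$, $h$ or $x\in[0,\tau]$. We write $Q\phi=\int\phi\,dQ$, and $|\cdot|_p$ is the $L^p$ norm of a random variable. An event is *negligible* if its probability is $O(n^{-a})$ for every $a$.

Fix $\tau'>\tau$ with $G(\tau')=4c_0>0$. Choose a smooth function $J$ on the line with $J(t)=1/t$ for $t\ge c_0$. For a measure $Q$ of mass at most one on points $w=(z,\delta)$, put
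$$T_h(Q)(x)=\exp\left\{-\iint\delta\,1_{[z+h_1u\le x]}\,J\left(\int r_h(z,u,z')\,dQ(w')\right)K(u)\,du\,dQ(w)\right\},$$
where
$$r_h=\bar K\left(\frac{z+h_1u-z'}{h_2}\right)\quad(h\ne0),\qquad r_0=1_{[z'>z]}+\bar K(u)1_{[z'=z]} .$$

Suppose that $Q(Z>\tau')\ge c_0$. For $h\ne0$, the substitution $v=z+h_1u$ shows that $T_h(Q)$ is (3.1) computed from $Q$. For $h=0$, a death atom of mass $p$, with mass $a$ to its right and no censoring tied to it, contributes
$$\int \frac{pK(u)}{a+p\bar K(u)}\,du=\log\frac{a+p}{a}$$
to the double integral. So $T_0$ is the KME, both for samples and for resamples. Also $T_h(P)=S_h$ and $T_0(P)=S$.

When we sample from a law with mass at least $2c_0$ beyond $\tau'$, the empirical mass there is below $c_0$ with exponentially small probability. We may therefore replace all estimators by $T_h$.

Put $b_h=T_h-T_0$ and $\omega_h(Q)=\sup_xQ(|Z-x|\le h_1+h_2)$. Let $I_w$ be the unit mass at $w$. Let $D^kT(Q)[w_1,\dots,w_k]$ be the mixed partial derivative of $T(Q+\sum t_iI_{w_i})$ at $t=0$.

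**Lemma A.1.** *For each $k\ge0$, $D^kT_h$ is bounded uniformly in all arguments, and*
$$|D^kb_h(Q)[w_1,\dots,w_k](x)|\le C_k\left\{\omega_h(Q)+1_{[\text{two of }x,z_1,\dots,z_k\text{ are within }h_1+h_2]}\right\}.$$

*Proof.* Differentiate the exponent of $T_h$. Each resulting term is an integral of a product of $\delta1_{[z+h_1u\le x]}$, a derivative of $J$ at $\int r_h\,dQ$, and factors $r_h(z,u,z_i)$. In each term $w$ is either integrated against $Q$, or equals some $w_j$, in which case only factors with $i\ne j$ occur. All these terms are bounded.

Now replace $h$ by $0$. The indicator is unchanged unless $|z-x|\le h_1$. A factor $r_h$ is unchanged unless $|z-z_i|\le h_1+h_2$. The argument of $J$ moves by at most $\omega_h(Q)$. This proves the bounds for the exponent, and the chain rule transfers them to $T_h$. □

The next lemma is a standard von Mises-type expansion. We need it uniformly over all laws, including discrete ones.

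**Lemma A.2.** *Let the real functional $T$ have three bounded derivatives, and let $Q_m$ be the empirical law of $m$ draws from $Q$. Uniformly in $Q$,*
$$ET(Q_m)=T(Q)+O(m^{-1}),\qquad \operatorname{Var}T(Q_m)=m^{-1}\operatorname{Var}_QDT(Q)+O(m^{-2}),$$
*and $|T(Q_m)-T(Q)-(Q_m-Q)DT(Q)|_2=O(m^{-1})$.*

*Proof.* Pass from $Q$ to $Q_m$ by adding $(I_{W_i}-Q)/m$ for $i=1,\dots,m$. At each step the linear Taylor term has mean zero and the remainder is $O(m^{-2})$. This gives the first claim. Applying that claim to $DT(\cdot)[w]$ gives
$$E\{T(Q_m)\mid W_1=w\}-ET(Q_m)=m^{-1}\{DT(Q)[w]-QDT(Q)\}+O(m^{-2}).$$
Let $E_i$ integrate out $W_i$. The terms of order two or more in Hoeffding's orthogonal decomposition have total variance at most
$$\sum_{i<j}E\{(1-E_i)(1-E_j)T(Q_m)\}^2=O(m^2\cdot m^{-4}).$$
The other two claims follow. □

Define
$$v_h(Q)=\int_0^\tau\{\operatorname{Var}_QDT_h(Q)(x)-\operatorname{Var}_QDT_0(Q)(x)\}\,dx .$$
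The two lemmas give, for every probability law $Q$,
$$\begin{aligned}&E\|T_h(Q_m)-T_0(Q)\|^2-E\|T_0(Q_m)-T_0(Q)\|^2\\&\qquad=\|b_h(Q)\|^2+\frac{v_h(Q)}m+O\left(\frac{\|b_h(Q)\|}m+\frac1{m^2}\right).\end{aligned}\tag{A.1}$$

We now evaluate this at $P$. Put $\eta_h(w)=Db_h(P)[w]$ and
$$\varphi(w)(x)=DT_0(P)[w](x)=-S(x)\left\{\frac{\delta1_{[z\le x]}}{G(z)}-\int_{-\infty}^{z\wedge x}\frac{d\Lambda}{G}\right\}.$$
Both have $P$-mean zero, because $T_h(tP)=T_h(P)$ for $t$ near one.

Let $U,U'$ be independent with density $K$, and put
$$\chi(t)=\Pr(U\le t)-1_{[t\ge0]},\qquad \rho(t)=\Pr(h_1U+h_2U'\le t)-1_{[t\ge0]} .$$
These functions are odd away from the origin and vanish for $|t|>1$ and $|t|>h_1+h_2$, respectively. Also $\int\chi^2=\kappa$. With $N_i(z)=P(Z\le z,\Delta=i)$, define
$$\ell(x)=\int\chi\left(\frac{x-z}{h_1}\right)\frac{dN_1(z)}{G(z)},\qquad A(x)=\iint_{z\le x}\frac{\rho(z'-z)}{G(z)^2}\,dN_0(z')\,dN_1(z),$$
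$$\epsilon_h=\|\ell\|+\Big(\int_{-\infty}^\tau A^2\Big)^{1/2}+h_1^{3/2}.$$

**Lemma A.3.** *For $h\in\mathcal R_n$:*

*(a) $b_h(P)=-S(\ell-A)+O(h_1^2)$ on $[0,\tau]$;*

*(b) $P\|\eta_h\|^2=\kappa Vh_1+O(h_1^2)$;*

*(c) $2P\langle\eta_h,\varphi\rangle=-(\psi+\kappa)Vh_1+O(\epsilon_h)$;*

*(d) $|P\{\langle\eta_h,e\rangle\langle\varphi,e'\rangle\}|\le C\epsilon_h\|e\|\,\|e'\|$ for all $e,e'\in L^2[0,\tau]$;*

*(e) $\epsilon_h=o(h_1)$ and $\epsilon_h\le C\{B(h)^{1/2}+h_1^{3/2}\}$.*

*Parts (a)–(d) hold uniformly over censoring models with times at least $-1$, with $G(\tau')\ge2c_0$, and with densities bounded by a fixed constant up to $\tau'$.*

*Proof.* (a) For $z\le\tau+h_1$ we have $\int r_h\,dP=G(z)+O(h_1)$. The $K$-average of $\int r_h\,dP-G(z)$ is $\int\rho(z'-z)\,dP(w')$. The indicators $1_{[z+h_1u\le x]}$ and $1_{[z\le x]}$ differ on a set of probability $O(h_1)$. Expanding the reciprocal therefore gives
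$$-\log\frac{S_h(x)}{S(x)}=\ell(x)-A(x)-\iint a(z)\rho(z'-z)\,dN_1(z')\,dN_1(z)+O(h_1^2),$$
where $a(z)=1_{[z\le x]}G(z)^{-2}$. Since $\rho$ is odd, we may replace $a(z)$ by $\{a(z)-a(z')\}/2$. On the support of $\rho$ this is $O(h_1)$, unless both points are within $h_1+h_2$ of $x$. So the double integral is $O(h_1^2)$.

(b) The first derivative of the exponent of $T_h$ has two terms. In one, $w$ enters the denominator, and this term differs from its value at $h=0$ by $O(h_1)$. Evaluating the other gives
$$\eta_h(w)(x)=-S(x)\,\delta\,\chi\{(x-z)/h_1\}/G(z)+O(h_1).$$
Square and integrate, using that $S$ is Lipschitz.

(c) and (d). Let $\phi$ be bounded. For complex $t$ with $|t|\sup|\phi|\le1/2$, the proof of (a) applies to the complex measure $(1+t\phi)P$, with the reciprocal in place of $J$ and $T_0$ in place of $S$. Indeed, the densities stay bounded and the denominators have real part at least $c_0$. All terms are holomorphic in $t$. By Cauchy's estimate we may differentiate (a) at $t=0$ and keep the remainder. Denoting this derivative by a dot,
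$$P\{\phi\,\eta_h(x)\}=-\dot S(\ell-A)-S(\dot\ell-\dot A)+O(h_1^2).$$
Here $\dot S$ is bounded and $\dot G$ is Lipschitz. The integrals $\dot\ell$ and $\dot A$ are $\ell$ and $A$ with their integrands multiplied, respectively, by
$$\phi(z,1)-\frac{\dot G(z)}{G(z)}\qquad\text{and}\qquad\phi(z,1)+\phi(z',0)-\frac{2\dot G(z)}{G(z)} .$$

Suppose that $\phi(w)=\phi^\circ(w)-j\delta1_{[z\le x]}$, where $\phi^\circ$ is absolutely continuous in $z$, and where $j$, $\phi^\circ$ and the $L^2$ norms of $\partial_z\phi^\circ(\cdot,\delta)$ are bounded. Then $\phi^\circ$ changes by $O(h_1^{1/2})$ over distances $O(h_1)$, so
$$\dot\ell(x)=j\int_{z\le x}\bar K\left(\frac{x-z}{h_1}\right)d\Lambda(z)+O(|\ell(x)|+h_1^{3/2}).$$
In $\dot A$ we may replace $\phi(z',0)$ by $\phi(z,0)$ at a cost $O(h_1^{3/2})$. What remains is the integral up to $x$, against $dA$, of a bounded function with square integrable derivative. Integration by parts gives $\dot A(x)=O(|A(x)|+\epsilon_h)$. Hence
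$$P\{\phi\,\eta_h(x)\}=-jS(x)\int_{z\le x}\bar K\left(\frac{x-z}{h_1}\right)d\Lambda(z)+O(|\ell(x)|+|A(x)|+\epsilon_h).$$

The function $\phi=\varphi(\cdot)(x)$ has the required form with $j=S(x)/G(x)$. Integrating over $x$ and using $\int_0^1\bar K=(\psi+\kappa)/2$ gives (c). For $\|e'\|=1$, the function $\phi=\langle\varphi,e'\rangle$ has the required form with $j=0$. This gives (d).

(e) Since $\int\chi=0$,
$$\ell(x)=\int\chi(t/h_1)\{\lambda(x-t)-\lambda(x)\}\,dt .$$
The inner integral of $A$ has a similar form in terms of $\rho$ and the density of $N_0$. Continuity of translation in $L^2$ gives $\epsilon_h=o(h_1)$.

Again because $\int\chi=0$, the primitive of $\ell$ is $O(h_1^2)$, while $A$ and $A'$ are $O(h_1)$. Integration by parts gives $\langle\ell,A\rangle=O(h_1^3)$. By (a),
$$\|\ell\|^2+\|A\|^2\le\|\ell-A\|^2+Ch_1^3\le C\{B(h)+h_1^3\}.$$
Finally, $A$ vanishes on the negative axis. □

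*Proof.* (**Theorem 1**) Parts (b) and (c) give $v_h(P)=-\psi Vh_1+O(\epsilon_h)$. Part (a) gives $B(h)^{1/2}\le C\epsilon_h$. By (A.1),
$$\Gamma_n(h)=\psi Vh_1/n-B(h)+O(\epsilon_h/n+n^{-2}).\tag{A.2}$$
Now use (e). □

*Proof.* (**Proposition 1**) (a) Put $\nu=f_XH$, $\sigma^2=\int u^2K$ and $r=h_2/h_1$. We have
$$-\log\frac{S_h(x)}{S(x)}=\int_{-\infty}^x\frac{d(N_1\star K_{h_1}-N_1)}{G\star K_{h_2}}-\int_0^x\frac{G\star K_{h_2}-G}{G\cdot(G\star K_{h_2})}\,dN_1 .$$
Integrate the first term by parts and apply Taylor's formula. Uniformly in $x$ and $r$, the result is
$$\frac{\sigma^2h_1^2}{2}\left\{\frac{\nu'(x)}{G(x)}+\int_0^x\frac{\nu'G'-r^2\nu G''}{G^2}\right\}+o(h_1^2).$$
This gives the expansion in (R) with a continuous $\beta$. If $\beta(r)=0$, then $|\nu'(x)|\le C\int_0^x(|\nu'|+|\nu|)$ on $[0,\tau]$. As $\nu(0)=0$, Gronwall's inequality forces $\nu=0$ there. This contradicts $S(\tau)<1$.

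(b) In $A(x)$, integrate over $z$ first. Since $\int\rho=0$, the result is $O(h_1^2)$ unless $z'$ is within $h_1+h_2$ of $x$ or of a jump, where it is $O(h_1)$. Thus $A=O(h_1^2)$.

Similarly $\ell=O(h_1^2)$ at distance more than $h_1$ from the jumps. Near a jump of $\lambda$ of size $j$ at $x_0$,
$$\ell(x)=jh_1\int_{-\infty}^{(x-x_0)/h_1}\chi+O(h_1^2).$$
By Lemma A.3(a), $B(h)/h_1^3$ tends to a positive constant. □

## B Proofs of Theorems 2 and 3 and Proposition 2

We use the moment inequality of Boucheron et al. [5]. Let $f$ be a function of independent variables $W_1,\dots,W_n$, and let $f_i$ be its value when $W_i$ is replaced by an independent copy $W_i'$. For $p\ge2$,
$$|f-Ef|_p\le C_p\left|\Big[\sum_iE\{(f-f_i)^2\mid W_1,\dots,W_n\}\Big]^{1/2}\right|_p.\tag{B.1}$$

**Lemma B.1.** *Outside a negligible event, $\hat V=V+o(1)$ and, for all nonzero $h\in\mathcal H_n$,*
$$\omega_h(P_n)\le h_1^{1/2},\qquad v_h(P_n)=-\{\psi V+o(1)\}h_1+O(n^{-1}),$$
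$$\|b_h(P_n)\|^2=\{1+o(1)\}B(h)+\{\kappa V+o(1)\}h_1/n+O(n^{-2}).$$
*The error terms have nonrandom bounds. Moreover,*
$$E\|b_h(P_n)\|^2=B(h)+\{\kappa V+o(1)\}h_1/n+O(n^{-2}).\tag{B.2}$$

*Proof.* Formula (B.2) follows from Lemma A.2, Lemma A.3(b) and $B(h)=o(h_1^2)$.

Put $\bar\omega=\omega_h(P_n)+h_1$. Cut the line into $\lceil1/h_1\rceil$ intervals of equal probability. An interval of length $2(h_1+h_2)$ meets a bounded number of them. Bernstein's inequality and $nh_1\ge1$ give
$$|\bar\omega|_p\le C_ph_1\log n.$$

Next,
$$v_h(Q)=\int_0^\tau\operatorname{Cov}_Q\{Db_h(Q),D(T_h+T_0)(Q)\}\,dx .$$
Every term of its derivative at $w$ contains $Db_h[w]$, $Db_h[W]$ or $D^2b_h[W,w]$, integrated over $x$ and $W\sim Q$. By Lemma A.1, replacing one observation changes $v_h(P_n)$ by at most $C\bar\omega/n$. Hence
$$|v_h(P_n)-Ev_h(P_n)|_p\le C_ph_1n^{-1/2}\log n .$$
Lemma A.2 gives $Ev_h(P_n)=v_h(P)+O(1/n)$.

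Now let $b=b_h(P_n)$ and $f=\|b\|^2$. Let $E_i$ denote the set of $x\in[0,\tau]$ within $h_1+h_2$ of $Z_i$ or $Z_i'$. Replacing $W_i$ changes $b(x)$ by at most $Cn^{-1}\{\bar\omega+1_{E_i}(x)\}$. By the Cauchy-Schwarz inequality,
$$(f-f_i)^2\le Cn^{-2}\Big(\bar\omega^2f+h_1\int_{E_i}b^2\Big)+Cn^{-4}\bar\omega^2 .$$
Given the data, the expected number of sets $E_i$ containing a given point is at most $Cn\bar\omega$. So the sum in (B.1) is at most $C\bar\omega^2(f+n^{-2})/n$, and
$$|f-Ef|_p\le C_p\,h_1^{1/2}\log n\,(h_1/n)^{1/2}(|f|_p+n^{-2})^{1/2}\le C_pn^{-1/9}(|f|_p+h_1/n).$$
Since $|f|_p\le Ef+|f-Ef|_p$, for large $n$ we may replace $|f|_p$ by $Ef$ on the right.

Outside a negligible event, $\hat V$ is the value at $P_n$ of
$$V(Q)=\int\delta1_{[z\le\tau]}\{T_0(Q)(z-)\,J(Q(Z\ge z))\}^2\,dQ(w).$$
This functional has bounded derivatives, and $V(P)=V$. Thus $|V(P_n)-V|_p\le C_pn^{-1/2}$.

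Markov's inequality with large $p$, and a union bound using (H1), finish the proof. □

*Proof.* (**Theorem 2**) Insert Lemma B.1 into $C_m$, and into (A.1) with $Q=P_n$. Note that
$$\frac\kappa n-\frac\psi m=-\{\theta+o(1)\}\frac\psi n,\qquad \frac{\|b_h(P_n)\|}m=o(h_1/n)+O(h_1^{1/2}n^{-3/2}),$$
and that $n^{-2}\le h_1^{1/2}n^{-3/2}$ on $\mathcal R_n$. Then apply the Borel-Cantelli lemma. □

*Proof.* (**Theorem 3**) Put $s=\psi V/n$, and let $0<t<t_0<\theta<t'$. For every $\epsilon>0$ we have $h_1^{1/2}n^{-3/2}\le\epsilon h_1/n+C_\epsilon n^{-2}$. By Theorem 2 there are $\zeta_n\to0$ such that the negative of the centered criterion eventually lies between
$$(1+\zeta_n)\{t_0sh_1-B(h)\}-Cn^{-2}\quad\text{and}\quad(1-\zeta_n)\{t'sh_1-B(h)\}+Cn^{-2}.$$
Compare $\hat h$ with a point attaining $M_n(t_0)$. Since $M_n(t_0)\ge(t_0/t)M_n(t)$, (3.2) gives, for large $n$,
$$t's\hat h_1-B(\hat h)\ge M_n(t).\tag{B.3}$$
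In particular $n\hat h_1\to\infty$.

(i) Take $t'<1$ in (B.3) and apply Theorem 1.

(ii) Suppose that $M_n(2)\le RM_n(1)$, and let $0<\epsilon<1/2$. Since $M_n$ is convex and nondecreasing,
$$|M_n(1\pm\epsilon)-M_n(1)|\le\epsilon RM_n(1).$$
Use (B.3) with $t=1-\epsilon$ and $t'=1+\epsilon$. It gives $B(\hat h)\le(1+\epsilon)s\hat h_1$, and so $(1-\epsilon)s\hat h_1\le M_n(2)$. By Theorem 1, for large $n$,
$$\Gamma_n(\hat h)\ge M_n(1-\epsilon)-2\epsilon s\hat h_1\ge(1-5\epsilon R)M_n(1).$$
Also $\Gamma_n(h^\circ)\le M_n(1+\epsilon)+Cn^{-2}$. This proves the first claim.

For a fixed grid, a point attaining $M_n(2)$ has $nh_1\to\infty$, so it eventually lies in $\mathcal H_{\lfloor n/2\rfloor}$. Thus, for $n\ge n_0$,
$$0\le\log\frac{M_n(2)}{M_n(1)}\le a_n:=\log M_{\lfloor n/2\rfloor}(1)-\log M_n(1).$$
The averages of $a_n$ over the blocks $2^j\le n<2^{j+1}$ telescope in $j$. As $M_n(1)\ge n^{-2}$ eventually, we get $\sum_{n_0\le n\le N}a_n/n\le C\log N$. So $\{n:M_n(2)>RM_n(1)\}$ has upper logarithmic density at most $C/\log R$. Let $R\to\infty$.

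(iii) Write $h_1=yn^{-1/(\gamma-1)}$ and $r=h_2/h_1$. After multiplication by $n^{\gamma/(\gamma-1)}$, the centered criterion is, uniformly,
$$\{\beta(r)+o(1)\}y^\gamma-\{\theta\psi V+o(1)\}y+o(1).$$
The same holds for $-\Gamma_n$ with $\theta=1$. By (H2) the candidates become dense in $[0,\infty)\times[1/L,L]$. So the minimizing $y$ tends to $\{\theta\psi V/(\gamma\min\beta)\}^{1/(\gamma-1)}$, and $\beta(r)\to\min\beta$ if $\theta>0$. Substitution gives the stated limits.

(iv) The centered criterion is nonpositive at $\hat h$. Theorem 2 gives $n\hat h_1\le C(n\hat h_1)^{1/2}$, so $\hat h_1=O(1/n)$. Then $\Gamma_n(\hat h)=O(n^{-2})$, while $n^2\Gamma_n(h^\circ)\to\infty$. □

*Proof.* (**Proposition 2**) Both KMEs have uniform error $O_p(n^{-1/2})$ on any compact interval where $G>0$ [7]. So the pilot densities differ from $f_X\star K_{g_1}$ and $f_Y\star K_{g_2}$ by $O_p(n^{-1/6})$, uniformly up to $\tau'$. With probability tending to one, the resampling law $Q$ is covered by the uniform part of Lemma A.3, and hence by (A.2). Its value of $V$ tends to the true one in probability.

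Up to $\tau'$, the derivative of the pilot lifetime density has $L^2$ norm
$$O_p(g_1^{-1/2}+n^{-1/2}g_1^{-2})=O_p(n^{1/6}).$$
The same then holds for the derivatives of $\lambda$ and $\lambda/G$ under $Q$. Since $\int\chi=\int\rho=0$, it follows that under $Q$
$$\|\ell\|+\sup_{x\le\tau}|A(x)|\le O_p(n^{1/6})h_1^2=o_p(h_1),$$
uniformly on $\mathcal R_n$. The centered criterion is therefore
$$\|b_h(Q)\|^2-\{\psi V+o_p(1)\}h_1/n+O_p(n^{-2}),\qquad\|b_h(Q)\|^2\le O_p(n^{1/3})h_1^4 .$$
At a candidate with $h_1\sim n^{-0.46}$, the first term is $o_p(h_1/n)$. Comparison with this candidate gives $\hat h_1\ge\{1-o_p(1)\}n^{-0.46}$.

By Proposition 1(b) and Theorem 1, $\Gamma_n(\hat h)\le-C^{-1}n^{-1.38}$ with probability tending to one. On the other hand $\Gamma_n(h^\circ)\asymp n^{-3/2}$. □

## C Proof of Theorem 4

We combine two familiar devices: smoothing a minimizer by random perturbation, and a leave-one-out identity as in Stein's method.

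Write $b_h=b_h(P_n)$, and replace $\hat V$ by $\max\{V(P_n),V/2\}$. This matters only on a negligible event. Indices $h,j,k,l$ run over nonzero candidates. Put
$$u_h=nh_1,\qquad y_h=\frac1\psi\left(\frac{n\|b_h\|^2}{\hat Vh_1}-\kappa\right),\qquad\alpha=\frac{15}{16}.$$
Then $\tilde h$ maximizes $h_1(\theta_h-y_h)$, with the value $0$ assigned to the KME. Let $\pi_h=\pi_h(y)$ be the probability, given the data, that $h$ wins.

**Lemma C.1.** *Every first or second partial derivative of $\pi_h(y)$ is bounded in absolute value by $C\pi_j(y)^\alpha$. Here $j$ may be taken to be $h$ or any index of differentiation.*

*Proof.* We have $\pi_h(y)=\int_{\Omega_h}\prod_kq(v_k+y_k)\,dv$ for a set $\Omega_h$ that does not depend on $y$. So the derivative is $E(\xi1_{[\tilde h=h]})$, where $\xi$ is $(q'/q)(\theta_k)$, or $(q''/q)(\theta_k)$, or $(q'/q)(\theta_k)(q'/q)(\theta_l)$ with $k\ne l$. All moments of $\xi$ are finite. Hölder's inequality settles the case $j=h$.

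If $j\ne h$ is an index of differentiation, then $\xi$ has mean zero in $\theta_j$. We may therefore subtract the indicator that $h$ wins when $j$ is withdrawn. The two indicators agree unless $j$ wins, and Hölder's inequality applies again. □

A superscript minus denotes evaluation at $P_n^-=P_n-I_{W_1}/n$, which does not involve $W_1$. In particular $\eta_k^-(w)=Db_k(P_n^-)[w]$.

**Lemma C.2.** *Let $d_k=\int\|\eta_k^-(w)-\eta_k(w)\|\,dP(w)$. Then $|d_k|_{16}\le Cu_k^{1/2}/n$.*

*Proof.* Fix $w$ and let $F=Db_k(P_n)[w]$. By Lemma A.1, replacing $W_i$ changes $F$ in norm by at most
$$Cn^{-1}\left\{\bar\omega+k_1^{1/2}+1_{[Z_i\text{ or }Z_i'\text{ is within }k_1+k_2\text{ of }z]}\right\}.$$
Since $nk_1\ge1$, the sum of the conditional mean squares of these bounds has $L^8$ norm $O(k_1/n)$.

Applying (B.1) with $p=2$ at each $x$ gives $E\|F-EF\|^2\le Ck_1/n$. Applying it with $p=16$ to $\|F-EF\|$ then bounds the $L^{16}$ norm of this variable by $C(k_1/n)^{1/2}=Cu_k^{1/2}/n$. Both $EF-\eta_k(w)$ and $F-\eta_k^-(w)$ are $O(1/n)$. Integrate over $w$ by Minkowski's inequality. □

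*Proof.* (**Theorem 4**)

*Step 1: a bound for error terms.* Put $\mathcal U=\sum_hu_hE\pi_h^-$ and $p_j=\pi_j^-+n^{-7}$. Call a quantity *small* if it is $O\{(1+\mathcal U)^\alpha\}$.

Consider a sum over tuples of at most three candidates. Suppose that each term is bounded by $p_j^\alpha u_j^{5/6}R$, where $j$ is the member of the tuple with the largest first coordinate, and $R$ is a random variable, depending on the tuple, with $|R|_{16}\le C$. By (H3), each $j$ arises from at most $C(1+\log u_j)^6$ tuples, and $\sum_ju_j^{-1}\le C$. Two applications of Hölder's inequality bound the expectation of the sum by
$$C\sum_j(Ep_j)^\alpha u_j^{7/8}\le C\Big(\sum_ju_jEp_j\Big)^\alpha\Big(\sum_ju_j^{-1}\Big)^{1/16}.$$
This is small. Below, $j$ always denotes the largest member of the tuple at hand.

*Step 2: the effect of one observation.* We may work on the event that, for all $k$,
$$\omega_k(P_n^-)\le k_1^{1/2},\qquad B(k)\le C(\|b_k^-\|^2+k_1/n).$$
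This event does not involve $W_1$. Its complement is negligible by Lemma B.1, and all quantities below are polynomially bounded. On the event, Lemma A.1 gives
$$b_k-b_k^-=n^{-1}\eta_k^-(W_1)+O(n^{-2}),\qquad\|\eta_k^-(W_1)\|\le Ck_1^{1/2}.\tag{C.1}$$
Also $\hat V-\hat V^-=O(1/n)$.

Call $k$ *active* if $y_k^-\le2$. If $k$ is not active, then (C.1) gives $y_k>1$. Such a $k$ cannot win anywhere on the segment from $y^-$ to $y$, and we omit it. If $k$ is active, then
$$\|b_k^-\|\le Cu_k^{1/2}/n,\qquad \epsilon_k\le C(u_k^{1/2}/n+k_1^{3/2})\le Cu_k^{5/6}/n.\tag{C.2}$$
The bound on $\epsilon_k$ uses Lemma A.3(e) and $k_1\le n^{-1/4}$. Furthermore,
$$y_k-y_k^-=\frac{2\langle b_k^-,\eta_k^-(W_1)\rangle}{\psi\hat V^-k_1}+O(n^{-1})=O(n^{-1/2}).\tag{C.3}$$

By Lemma C.1, $\pi_j^{1/16}$ is Lipschitz in each coordinate. There are $O(\log^3n)$ coordinates, so $\pi_j\le Cp_j$ on the whole segment. Consequently
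$$|\pi_h-\pi_h^-|\le Cn^{-1/2}\sum_kp_j^\alpha.\tag{C.4}$$
As $n^{-1/2}u_h\le u_h^{1/2}$, Step 1 shows that $E(n\tilde h_1)-\mathcal U$ is small.

*Step 3: the cross term.* We claim that
$$2n^2E\langle\hat S_n-S,b_{\tilde h}\rangle=-\{\psi+\kappa+o(1)\}V\mathcal U+O\{(1+\mathcal U)^\alpha\}.\tag{C.5}$$
A winning candidate has $\|b_h\|^2\le Cu_h/n^2$. By Lemma A.2 and the Cauchy-Schwarz inequality, replacing $\hat S_n-S$ by $P_n\varphi$ changes the left side by a small amount. By exchangeability and $P\varphi=0$,
$$E\langle P_n\varphi,b_{\tilde h}\rangle=\sum_hE\langle\varphi(W_1),\pi_hb_h-\pi_h^-b_h^-\rangle .$$
Split the last difference as
$$\pi_h^-(b_h-b_h^-)+(\pi_h-\pi_h^-)(b_h-b_h^-)+(\pi_h-\pi_h^-)b_h^-,$$
and multiply each contribution by $n^2$.

In the first piece, integrate over $W_1$. By (C.1) we obtain
$$\pi_h^-\{nP\langle\varphi,\eta_h\rangle+O(nd_h+1)\}.$$
By Lemma A.3(c),(e), the leading part gives the main term of (C.5). The rest is small by Lemma C.2 and Step 1.

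By (C.1) and (C.4), the second piece contributes at most $C\sum_{h,k}p_j^\alpha u_h^{1/2}$. This has small expectation.

In the third piece, expand $\pi_h$ about $y^-$. By (C.2) and Lemma C.1, the second-order Taylor terms and the $O(1/n)$ in (C.3) give terms bounded by $Cp_j^\alpha u_h^{1/2}$. The remaining terms are
$$n^2\,\partial_k\pi_h(y^-)\,\frac{2\langle b_k^-,\eta_k^-(W_1)\rangle\langle\varphi(W_1),b_h^-\rangle}{\psi\hat V^-k_1}.$$
Integrate over $W_1$ and use Lemma A.3(d) and (C.2). The result is at most
$$Cp_j^\alpha\,\frac{n^2}{k_1}\|b_k^-\|\,\|b_h^-\|(\epsilon_k+d_k)\le Cp_j^\alpha u_h^{1/2}\left(u_k^{1/3}+nu_k^{-1/2}d_k\right)$$
in absolute value. Lemma C.2 and Step 1 apply, and (C.5) follows.

*Step 4: conclusion.* Let $k$ attain $M_n(t)$, so that $u_k\to\infty$ by (3.2). The definition of $\tilde h$ gives
$$\|b_{\tilde h}\|^2\le(\kappa+\theta_2\psi)\hat V\tilde h_1/n+\|b_k\|^2-(\kappa+\theta_1\psi)\hat Vk_1/n .$$
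Take expectations, using Lemma B.1 and (B.2), and combine the result with (C.5). This yields
$$\begin{aligned}n^2\{E\|\hat S_n-S\|^2-E\|\breve S_{\tilde h}-S\|^2\}\ \ge\ &n^2M_n(t)+\{\theta_1-t-o(1)\}\psi Vu_k\\&+\{1-\theta_2-o(1)\}\psi V\mathcal U-C(1+\mathcal U)^\alpha .\end{aligned}$$
The second line is bounded below, because $\theta_2<1$ and $\alpha<1$. The term in $u_k$ tends to $+\infty$. This proves the theorem. □

## References

[1] N. Altman and C. Léger. Bandwidth selection for kernel distribution function estimation. *Journal of Statistical Planning and Inference*, 46:195–214, 1995.

[2] A. Azzalini. A note on the estimation of a distribution function and quantiles by a kernel method. *Biometrika*, 68:326–328, 1981.

[3] A. Berg and D. Politis. CDF and survival function estimation with infinite-order kernels. *Electronic Journal of Statistics*, 3:1436–1454, 2009.

[4] A. Berg and K. Suaray. Bootstrap bandwidth selection for a smooth survival function estimator from censored data. *Journal of Statistical Research*, 44(2):207–217, 2010.

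[5] S. Boucheron, O. Bousquet, G. Lugosi, and P. Massart. Moment inequalities for functions of independent random variables. *The Annals of Probability*, 33:514–560, 2005.

[6] A. Bowman, P. Hall, and T. Prvan. Bandwidth selection for the smoothing of distribution functions. *Biometrika*, 85:799–808, 1998.

[7] N. Breslow and J. Crowley. A large sample study of the life table and product limit estimates under random censorship. *The Annals of Statistics*, 2:437–453, 1974.

[8] J.E. Chacón, P. Monfort, and C. Tenreiro. Fourier methods for smooth distribution function estimation. *Statistics & Probability Letters*, 84:223–230, 2014.

[9] B. Efron. Censored data and the bootstrap. *Journal of the American Statistical Association*, 76:312–319, 1981.

[10] J.K. Ghorai and V. Susarla. Kernel estimation of a smooth distribution function based on censored data. *Metrika*, 37:71–86, 1990.

[11] G.K. Golubev and B.Y. Levit. Distribution function estimation: adaptive smoothing. *Mathematical Methods of Statistics*, 5:383–403, 1996.

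[12] W. González-Manteiga, R. Cao, and J.S. Marron. Bootstrap selection of the smoothing parameter in nonparametric hazard rate estimation. *Journal of the American Statistical Association*, 91:1130–1140, 1996.

[13] P. Hall. Using the bootstrap to estimate mean squared error and select smoothing parameter in nonparametric problems. *Journal of Multivariate Analysis*, 32:177–203, 1990.

[14] J.S. Marron and W.J. Padgett. Asymptotically optimal bandwidth selection for kernel density estimators from randomly right-censored samples. *The Annals of Statistics*, 15:1520–1535, 1987.

[15] A.V. Peterson. Expressing the Kaplan-Meier estimator as a function of empirical subsurvival functions. *Journal of the American Statistical Association*, 72:854–858, 1977.

[16] R.D. Reiss. Nonparametric estimation of smooth distribution functions. *Scandinavian Journal of Statistics*, 8:116–119, 1981.

[17] C.J. Stone. An asymptotically optimal window selection rule for kernel density estimates. *The Annals of Statistics*, 12:1285–1297, 1984.

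[18] C. Tenreiro. Asymptotic behaviour of multistage plug-in bandwidth selections for kernel distribution function estimators. *Journal of Nonparametric Statistics*, 18:101–116, 2006.

[19] É. Youndjé. Bandwidth choice for the smooth Kaplan–Meier estimator when the censoring variable can be discontinuous. *South African Statistical Journal*.
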